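# A necessary and sufficient condition for relative accuracy of the bootstrap in the tail of the sample mean

Claude

*Autonomous unpublished manuscript*

Consider a sample from any distribution with finite positive variance, other than a symmetric two-point distribution, and let $y_n\to\infty$ with $y_n=o(n^{1/2})$. We give an explicit necessary and sufficient condition for the bootstrap to estimate the tail probability of the standardized, unstudentized, sample mean at $y_n$ with relative error tending to zero in probability. No higher moment and no regularity of the tails is assumed. Accuracy at the single point $y_n$ is equivalent to uniform accuracy on $[0,y_n]$. It is also equivalent to the existence of any estimator which is accurate under all local perturbations of the distribution. When minus the logarithm of the upper tail is regularly varying with index in $[0,1)$, and a moment of order greater than two is finite, we show that beyond an explicit threshold the ratio of the bootstrap probability to the true probability tends to zero almost surely, uniformly on the whole half-line. For the lognormal and $t$ distributions we find the limiting ratio throughout the transition.

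*Keywords:* contiguity; heavy tails; moderate deviations; saddlepoint approximation; tail probability

## 1. Introduction

An approximation to a very small probability is informative only if its relative error is small. Hall (1990; 1992, Appendix V) studied the bootstrap from this point of view when the moment generating function is finite near the origin. Saddlepoint approximations to bootstrap probabilities were introduced by Davison and Hinkley (1988), and related relative error results were obtained by Jing *et al.* (1994) and Robinson and Skovgaard (1998). Wood (2000) turned to *sub-exponential* distributions, which have finite variance but do not satisfy Hall's assumption.

Let $\mathscr X=\{X_1,\dots,X_n\}$ be a random sample from a distribution $F$, standardized to have mean zero and variance one. Let $\overline X$ be the sample mean and $\overline X^*$ the mean of a resample of size $n$, and put

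$$G_n(y)=P[n^{1/2}\overline X>y],\qquad \hat G_n(y)=P[n^{1/2}(\overline X^*-\overline X)>y\mid\mathscr X].$$

We ask for which sequences $(y_n)$ the ratio $\hat G_n(y_n)/G_n(y_n)$ tends to one.

Assuming a finite fourth moment, Wood approximated $\hat G_n(y)$ for $y=o(n^{1/4})$ and compared it with $G_n(y)$ for three classes of regular tails. He located the breakdown point to first order for power tails and tails of lognormal type, and to within a constant factor for tails of Weibull type with index below $2/3$. His Remark 2.4 leaves open what happens at larger deviations.

Dasgupta (2010) later gave sufficient moment conditions for bootstrap approximation of deviation probabilities, and Ermakov (2012) studied bootstrap moderate deviations on the logarithmic scale. Self-normalized statistics behave quite differently; see Jing *et al.* (2003) and Wu *et al.* (2026). The probability $G_n$ on its own has a large literature. Osipov (1972) and Rozovskii (1981) gave criteria for Cramér-type and normal approximations over a prescribed zone. The transition to deviations caused by one large summand is described, for regular tails, by Nagaev (1979), Brosset *et al.* (2021) and Berger *et al.* (2023). We know of no earlier necessary and sufficient condition for $\hat G_n(y_n)/G_n(y_n)\to1$.

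Our main result, Theorem 2.2, gives such a condition for every $F$ with finite variance except the symmetric two-point distribution, and every $y_n\to\infty$ with $y_n=o(n^{1/2})$. It also shows that, in this range, the bootstrap never recovers after breaking down, and that no estimator is locally accurate further into the tail. The necessity of the condition requires control of $\hat G_n$ far beyond the breakdown point, where the largest observations may dominate. This is provided by Theorem 2.1 and the lemmas behind it. Theorem 2.3 describes the two probabilities separately, and Theorem 2.4 treats a family containing all three of Wood's classes.

Several of our tools are classical: Cramér's exponential tilting, Le Cam's contiguity, and truncation at $n^{1/2}/y$ followed by conditioning on the number of large summands, as in the papers on $G_n$ cited above. A link between bootstrap consistency and behaviour under local alternatives appears, for absolute errors in parametric models, in Beran (1997).

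The results are stated in Section 2 and illustrated in Section 3. Section 4 contains auxiliary results, Section 5 the proofs of the theorems, and Section 6 some closing comments.

## 2. Main results

Throughout, $X$ has distribution $F$, with $\mathrm E(X)=0$ and $\mathrm E(X^2)=1$. We write $\bar F=1-F$ and $\bar\Phi=1-\Phi$, where $\Phi$ is the standard normal distribution function. For a distribution $Q$ with mean $\mu(Q)$, and independent $Y_i$ drawn from $Q$, define

$$G_n(y;Q)=P\Big[n^{-1/2}\sum_{i=1}^n\{Y_i-\mu(Q)\}>y\Big],\qquad K(t;Q)=\log\int e^{t\{x-\mu(Q)\}}\,\mathrm dQ(x).$$

Thus $G_n=G_n(\cdot\,;F)$ and $\hat G_n=G_n(\cdot\,;\hat F_n)$, where $\hat F_n$ is the empirical distribution. Put $\hat K=K(\cdot\,;\hat F_n)$ and $R(z)=e^{z^2/2}\bar\Phi(z)$.

**Theorem 2.1.** *Let $0\le y_n=o(n^{1/2})$. With probability one, for large $n$ and $0\le y\le y_n$ the equation $\hat K'(\tau)=n^{-1/2}y$ has a unique root, and*

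$$\hat G_n(y)=\exp\{n\hat K(\tau)-n^{1/2}\tau y\}\,R\big(\tau\{n\hat K''(\tau)\}^{1/2}\big)\{1+o(1)\}$$

*uniformly for $0\le y\le y_n$.*

From now on suppose that

$$y_n\to\infty,\qquad h=h_n=n^{-1/2}y_n\to0.\tag{2.1}$$

Let $m_k=\mathrm E[X^k;\,h|X|\le1]$ and $t_+=\max(t,0)$, and define

$$\Gamma_n(t)=\bar\Phi\Big(\frac t{m_2^{1/2}}\Big)\exp\Big\{\frac{m_3t_+^3}{6m_2^3n^{1/2}}\Big\},\qquad w(u)=\frac{\Gamma_n(y_n-u)}{\Gamma_n(y_n)}.$$

The condition involves three integrals with respect to $F$:

$$A_n=n\mathrm E\min\{(hX)^4,1\},\qquad B_n=n\mathrm E[h|X|;\,h|X|>1],\qquad J_n=n\mathrm E[w(n^{-1/2}X);\,hX>1].$$

Since $m_4\ge m_2^2\to1$, for large $n$ we have

$$A_n\ge\tfrac12nh^4=\tfrac12n^{-1}y_n^4,\qquad A_n+B_n\le2nh^r\mathrm E|X|^r\quad(2\le r\le4).\tag{2.2}$$

A sequence of distributions $(F_n)$ is a *local perturbation* of $F$ if the densities $f_n=\mathrm dF_n/\mathrm dF$ exist, are uniformly bounded, and satisfy $\mathrm E\{f_n(X)-1\}^2=O(n^{-1})$. The likelihood ratio of a sample of size $n$ then has bounded second moment, so sampling from $F_n$ is contiguous to sampling from $F$.

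**Theorem 2.2.** *Suppose that $P[|X|=1]<1$ and that (2.1) holds. The following statements are equivalent.*

*(i) $\hat G_n(y_n)/G_n(y_n)\to1$ in probability.*

*(ii) $\sup_{0\le y\le y_n}|\hat G_n(y)/G_n(y)-1|\to0$ in probability.*

*(iii) $A_n+B_n+J_n\to0$.*

*(iv) There are statistics $T_n$ such that, for every local perturbation $(F_n)$, $T_n/G_n(y_n;F_n)\to1$ in probability when the sample is drawn from $F_n$.*

*When these statements hold, one may take $T_n=\hat G_n(y_n)$.*

We say that the bootstrap is *accurate up to $y_n$* if (ii) holds.

**Remark 2.1.** Accuracy up to an arbitrary sequence $y_n\to\infty$ forces $y_n=o(n^{1/4})$. To see this, apply the theorem and (2.2) to $\min(y_n,n^{1/3})$. Thus the restriction $h\to0$ loses nothing as far as (ii) is concerned.

**Remark 2.2.** The statistics in (iv) may be designed with knowledge of $F$. Local perturbations cannot enlarge the tails of $F$ by more than a constant factor, so a failure of (iv) is not produced by introducing heavier tails.

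The next result separates the roles of the three integrals.

**Theorem 2.3.** *Suppose that the assumptions of Theorem 2.2 hold.*

*(i) There are constants $c_n>0$ with $\hat G_n(y_n)/c_n\to1$ in probability if and only if $A_n\to0$. In that case $\hat G_n(y)=\Gamma_n(y)\{1+o_p(1)\}$ uniformly for $0\le y\le y_n$.*

*(ii) If $A_n+B_n\to0$ and $J_n\to J\in[0,\infty]$, then all limit points of $G_n(y_n)/\Gamma_n(y_n)$ lie in $[1+J,e^J]$. If also, for every fixed $L$, the contribution of $\{X\le Ln^{1/2}\}$ to $J_n$ tends to zero, then $\hat G_n(y_n)/G_n(y_n)\to(1+J)^{-1}$ in probability.*

**Remark 2.3.** If $\mathrm E(X^4)<\infty$, then $A_n\to0$ exactly when $y_n=o(n^{1/4})$, and $m_2$ and $m_3$ may then be replaced by $1$ and $\mathrm E(X^3)$. Part (i) therefore contains the expansion of $\hat G_n$ in Wood's Theorem 2.1, and shows that its range cannot be extended.

Now let $g(x)=-\log P[X\ge x]$, and consider the following assumption, which holds in all three of Wood's classes.

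**(F)** The function $g$ is regularly varying at infinity with index $\alpha\in[0,1)$, and $\mathrm E|X|^r<\infty$ for some $r>2$.

Choose $\lambda_n\to\infty$, and define $\gamma_\alpha$, by

$$\tfrac12\lambda_n^2\sim g(n^{1/2}\lambda_n)-\log n,\qquad\gamma_\alpha=(1-\tfrac12\alpha)(1-\alpha)^{-(1-\alpha)/(2-\alpha)}.\tag{2.3}$$

Under (F), $g(x)\ge r\log x$ for large $x$. The intermediate value theorem, applied to a continuous function asymptotic to $g$, shows that $\lambda_n$ exists. Moreover $\lambda_n^2\asymp g(n^{1/2}\lambda_n)$, so that $\lambda_n=n^{\alpha/(4-2\alpha)+o(1)}$.

**Theorem 2.4.** *Suppose that (F) holds.*

*(i) Let $0<\gamma<\gamma_\alpha$, $y_n\to\infty$ and $y_n\le\gamma\lambda_n$. Then $J_n\to0$, so the bootstrap is accurate up to $y_n$ if and only if $A_n+B_n\to0$. In particular, it is accurate up to $\gamma\lambda_n$ if $\alpha<2/3$ and $r>(2-\alpha)/(1-\alpha)$.*

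*(ii) If $\gamma>\gamma_\alpha$, then $\sup_{y\ge\gamma\lambda_n}\hat G_n(y)/G_n(y)\to0$ almost surely.*

**Remark 2.4.** There is no upper limit on $y$ in part (ii). Together with Theorem 2.2, this answers the question in Wood's Remark 2.4. For Weibull tails, $\gamma_\alpha$ corresponds to the known transition constant for $\log G_n$; see Brosset *et al.* (2021, Theorem 3).

## 3. Examples

Suppose that (F) holds with $\alpha=0$ and that $y_n\sim\lambda_n$. Then $y_n=n^{o(1)}$, so $A_n+B_n\to0$ and $\Gamma_n\sim\bar\Phi$ uniformly on $(-\infty,y_n]$. By (5.7) below, for some $\eta\in(0,1)$ the set $\{X\le\eta n^{1/2}\lambda_n\}$ contributes $o(1)$ to $J_n$. Hence, with $N$ standard normal,

$$J_n=\{1+o(1)\}\,\frac{n\,\mathrm E\bar F(n^{1/2}\max\{y_n-N,\eta\lambda_n\})}{\bar\Phi(y_n)}+o(1),\tag{3.1}$$

and the last statement of Theorem 2.3 applies.

### 3.1. The lognormal case

Let $X$ be the standardized version of $\exp\{\mathrm N(0,\theta^2)\}$, whose mean and variance we denote by $m$ and $\sigma^2$. Then $\lambda_n\sim(2\theta)^{-1}\log n$, and

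$$\bar F(n^{1/2}u)=\bar\Phi\{L_n(u)\},\qquad L_n(u)=\theta^{-1}\log(\sigma n^{1/2}u+m).$$

The derivative of $-\log\bar F(n^{1/2}u)$ is asymptotic to $L_n(u)/(\theta u)$. It is bounded for $u\ge\eta\lambda_n$ and tends to $1/\theta$ when $u\sim\lambda_n$. By dominated convergence, the expectation in (3.1) is asymptotic to $e^{1/(2\theta^2)}\bar F(n^{1/2}y_n)$. Therefore

$$J_n=\{1+o(1)\}\,n\exp[\tfrac12\{y_n^2-L_n(y_n)^2+\theta^{-2}\}]+o(1).$$

Let $\xi_n\sim\lambda_n$ solve $\xi^2=L_n(\xi)^2-2\log n-\theta^{-2}$, so that

$$\xi_n=\frac{\log n}{2\theta}+\frac1\theta\log\frac{\sigma\log n}{2\theta}-2\theta+o(1).$$

At $y_n=\xi_n+s/\xi_n$, with $s$ fixed, $\hat G_n(y_n)/G_n(y_n)\to(1+e^s)^{-1}$ in probability. Since accuracy up to one sequence implies accuracy up to any smaller one, the bootstrap is accurate up to $y_n$ if and only if $(y_n-\xi_n)\log n\to-\infty$.

### 3.2. The *t* distribution

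Suppose that $\bar F(x)\sim cx^{-\nu}$ with $\nu>2$, and that $\mathrm E|X|^r<\infty$ for some $r>2$. This covers the standardized $t$ distribution for all $\nu>2$, whereas Wood requires $\nu>4$. Write

$$y_n^2=(\nu-2)\log n+(\nu-1)\log\log n+s_n.$$

If $s_n\to s$, bounded convergence in (3.1) gives

$$\hat G_n(y_n)/G_n(y_n)\to\{1+c(2\pi)^{1/2}(\nu-2)^{(1-\nu)/2}e^{s/2}\}^{-1}$$

in probability. The bootstrap is accurate up to $y_n$ if and only if $s_n\to-\infty$. The window agrees with the known one for $G_n$ (Berger *et al.* 2023, Example 1.1).

### 3.3. The Weibull case

For a standardized Weibull distribution with index $\alpha\in(0,1)$ we have $g(x)\sim cx^\alpha$, and we may take $\lambda_n=(2c)^{1/(2-\alpha)}n^{\alpha/(4-2\alpha)}$. If $\alpha<2/3$, breakdown occurs at $\gamma_\alpha\lambda_n$. Wood's Corollary 2.3 places the constant between $2^{-1/(2-\alpha)}$ and $1$. For $\alpha=1/2$ these bounds are $0.630$ and $1$, while $\gamma_\alpha\approx0.945$. If $2/3\le\alpha<1$, the bootstrap is accurate up to $y_n$ exactly when $y_n=o(n^{1/4})$.

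### 3.4. A heavy lower tail

Let $X$ be bounded above, with $P[X<-x]\sim cx^{-\nu}$ and $\nu>2$. Then $J_n=0$ for large $n$. The sum $A_n+B_n$ has exact order $nh^\nu$, $nh^4\log(1/h)$ or $nh^4$, according as $\nu<4$, $\nu=4$ or $\nu>4$. The exact ranges of accuracy are, respectively,

$$y_n=o(n^{1/2-1/\nu}),\qquad y_n=o\{(n/\log n)^{1/4}\},\qquad y_n=o(n^{1/4}).$$

Thus the lower tail alone can determine where the bootstrap fails in the upper tail.

## 4. Auxiliary results

Positive constants $c$ and $C$ may change from line to line, and $\psi(x)=e^x-1-x$. All the lemmas also hold along subsequences. A relation proved for every sequence in a given range holds uniformly over that range.

Call $(Q_n)$ *admissible* if $Q_n\to F$ weakly, $\int x^2\,\mathrm dQ_n\to1$, and $Q_n$ is supported by $[-d_n,d_n]$ with $d_n=o(n^{1/2})$. Then $x^2$ is uniformly integrable under $(Q_n)$, and $\mu(Q_n)\to0$. Since $M_n=\max_{i\le n}|X_i|=o(n^{1/2})$ almost surely, $(\hat F_n)$ is almost surely admissible.

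The first lemma allows the variance to diverge. Its proof combines the usual smoothing method for local limit theorems with Wiener's argument for non-negative characteristic functions.

**Lemma 4.1.** *Let $Q_n\to F$ weakly, with $Q_n$ supported by $[-d,d]$ and $d=d_n=o(n^{1/2})$. Let $W$ be the centred sum of $m\sim n$ independent draws from $Q_n$, and $s^2=\mathrm{var}(W)$. If $0\le\tau\to0$ and $v=o(n^{1/2})$, then*

$$\mathrm E[e^{-\tau(W-v)};\,W>v]\sim R(\tau s).$$

*Proof.* Since $s^2\ge cn$, Lindeberg's theorem shows that $W/s$ is asymptotically standard normal. This settles the case of bounded $\tau s$, so we may assume that $\tau s\to\infty$. We may also assume that $d\to\infty$.

Let $\varphi$ be the characteristic function of $Q_n$, and $D$ the difference of two independent draws. From $|\varphi(t)|^2=\mathrm E\cos(tD)$, the inequality $1-\cos x\ge x^2/4$ for $|x|\le2$, and weak convergence, there is a $c_0>0$ such that

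$$|\varphi(t)|\le e^{-s^2t^2/(4m)}\quad(|t|\le1/d),\qquad|\varphi(t)|\le e^{-c_0t^2}\quad(|t|\le c_0).\tag{4.1}$$

The function $f=|\varphi|^{2\lfloor m/4\rfloor}$ is a non-negative characteristic function, and $(1-d|t|)_+$ has a non-negative Fourier transform. Hence, for every $t_0$,

$$\int f(t)(1-d|t-t_0|)_+\,\mathrm dt\le\int f(t)(1-d|t|)_+\,\mathrm dt\le C/s.$$

So $f$ has integral at most $C/s$ over any interval of length $1/d$. As $|\varphi|^m\le f|\varphi|^{m/2}$,

$$\int_{1/d\le|t|\le c_0}|\varphi(t)|^m\,\mathrm dt\le\frac Cs\sum_{l\ge1}e^{-c_0ml^2/(2d^2)}=o(1/s).\tag{4.2}$$

Let $U$ be independent of $W$, with density proportional to $x^{-4}\sin^4(c_0x/4)$. Then $\mathrm E|U|<\infty$, and the characteristic function of $U$ vanishes outside $[-c_0,c_0]$. By Fourier inversion, (4.1) and (4.2), the density $p$ of $W+U$ satisfies

$$\sup_x|sp(x)-\phi(x/s)|\to0,$$

where $\phi=\Phi'$. In particular $p\le C/s$, which implies $P[|W-x|\le l]\le C(1+l)/s$ for all $x$ and $l\ge0$. The distribution functions of $W$ and $W+U$ therefore differ at $x$ by at most $P[|W-x|\le|U|]\le C/s$.

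The function whose expectation we seek has total variation two. Consequently

$$\mathrm E[e^{-\tau(W-v)};\,W>v]=\frac1{\tau s}\Big\{\int_0^\infty e^{-x}sp(v+x/\tau)\,\mathrm dx+O(\tau)\Big\}\sim\frac{\phi(0)}{\tau s}\sim R(\tau s).\qquad\square$$

For independent $Y_i$ drawn from $Q_n$, write $S_{n,j}=Y_1+\dots+Y_{n-j}-n\mu(Q_n)$.

**Lemma 4.2.** *Let $(Q_n)$ be admissible, $\mu=\mu(Q_n)$, $K=K(\cdot\,;Q_n)$ and $0\le h=n^{-1/2}y_n\to0$. Here $y_n$ need not diverge.*

*(i) For large $n$, the equation $K'(\tau)=h$ has a unique root. It satisfies $\tau=O(h)$ and $\kappa:=K(\tau)+\tau\mu\to0$. With $z=\tau\{nK''(\tau)\}^{1/2}$,*

$$G_n(y_n;Q_n)\sim e^{nK(\tau)-n\tau h}R(z).$$

*(ii) If $j$ and $u$ are $o(n^{1/2})$, then*

$$P[S_{n,j}>nh-u]\sim e^{\tau u-j\kappa}G_n(y_n;Q_n).$$

*For large $n$, and all $j\le n$ and $u$, the left-hand side is at most $n$ times the right-hand side.*

*(iii) If $\tau d_n=O(1)$, and in particular if $hd_n=O(1)$, then $\tau\sim h$, $z\sim y_n$ and $K''\to1$ uniformly on $[0,2h]$.*

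*Proof.* Since $\psi(x)\ge x_+^2/2$, we have $e^{K(t)}\ge1+ct^2$ for $t\ge0$. Convexity gives $K'(t)\ge K(t)/t\ge ct$ for $0<t\le1$. Thus the root exists, $\tau=O(h)$, and $0\le K(\tau)\le\tau h\to0$.

The tilted distribution $e^{\tau x-\kappa}\,\mathrm dQ_n(x)$ therefore converges weakly to $F$. It has mean $\mu+h$ and variance $K''(\tau)$. If $W$ is the centred sum of $n-j$ draws from it and $v=j(\mu+h)-u$, then

$$P[S_{n,j}>nh-u]=e^{nK(\tau)-n\tau h+\tau u-j\kappa}\,\mathrm E[e^{-\tau(W-v)};\,W>v].$$

Lemma 4.1 gives both asymptotic relations, because $R(z')\sim R(z)$ whenever $z'\sim z\ge0$. The expectation is always at most one, and $1/R(z)\le C(1+z)=o(n)$. This gives the bound in (ii).

Under the assumption in (iii), the tilting densities with parameter in $[0,3\tau]$ are uniformly bounded and tend to one uniformly on compact sets. Uniform integrability gives $K''\to1$ uniformly on $[0,3\tau]$. Hence $h=K'(\tau)\sim\tau$, and (iii) follows. $\square$

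The next lemma measures the effect of a contamination of order $1/n$.

**Lemma 4.3.** *In the setting of Lemma 4.2, fix $\beta\in(0,1]$ and let $V$ have distribution $H_n$, supported by $[-d_n,d_n]$. Put*

$$Q_n'=(1-\beta/n)Q_n+(\beta/n)H_n,\qquad\rho_n=G_n(y_n;Q_n')/G_n(y_n;Q_n).$$

*(i) If $V$ is a constant not depending on $n$, then $\rho_n\to1$.*

*(ii) If $\rho_n\to1$, then $\tau V\to0$ in probability.*

*Proof.* Let $p_j\le1/j!$ be the binomial $(n,\beta/n)$ probabilities. Put $u_j=V_1+\dots+V_j-\beta(\mathrm EV-\mu)$, where the $V_i$ are independent copies of $V$. Then

$$G_n(y_n;Q_n')=\sum_jp_jP[S_{n,j}>nh-u_j].$$

Divide by $G_n(y_n;Q_n)$ and use Lemma 4.2(ii). In case (i), $e^{\tau u_j-j\kappa}$ is at most $e^{j+1}$ and tends to one for each $j$. The terms with $j\le n^{1/4}$ thus sum to $1+o(1)$. The others contribute at most $n\sum_{j>n^{1/4}}e^{j+1}/j!=o(1)$.

In case (ii), put $b=\mathrm Ee^{\tau V}$. For each fixed $k$,

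$$\rho_n\ge\{1+o(1)\}e^{-\beta-\beta\tau\mathrm EV}\sum_{j=0}^k\frac{(\beta b)^j}{j!}.$$

By Jensen's inequality $e^{-\beta\tau\mathrm EV}\ge b^{-\beta}$, so the term $j=2$ shows that $b$ is bounded. We may therefore let $k\to\infty$ to obtain $\limsup\exp\{\beta\mathrm E\psi(\tau V)\}\le1$. Hence $\mathrm E\psi(\tau V)\to0$, which proves (ii). $\square$

We now come to the main step in the proof of necessity.

**Proposition 4.1.** *Under the assumptions of Theorem 2.2, suppose that for some constants $c_n>0$ either*

*(a) $\hat G_n(y_n)/c_n\to1$ in probability, or*

*(b) $G_n(y_n;F_n)/c_n\to1$ for every local perturbation $(F_n)$.*

*Then $A_n\to0$.*

*Proof.* We first show that

$$nP[h|X|>\varepsilon]\to0\qquad\text{for every }\varepsilon>0.\tag{4.3}$$

Assume (a). Let $\hat F_{n,i}$ be the empirical distribution with $X_i$ omitted, so that $\hat F_n=(1-n^{-1})\hat F_{n,i}+n^{-1}\delta_{X_i}$. Almost surely, $(\hat F_{n,i})$ is admissible for every choice of $i=i_n$. Let $E_i$ be the event that $|G_n(y_n;\hat F_{n,i})/c_n-1|>\varepsilon$. Lemma 4.3(i) and (a) give $P[E_1]\to0$.

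Attach uniform variables $U_i$ to the observations, so that the pairs $(X_i,U_i)$ are independent and identically distributed and $|X_i|$ is a non-decreasing function of $U_i$. Let $i^*$ be the index of the largest of $U_1,\dots,U_n$. By symmetry and the Cauchy–Schwarz inequality,

$$P[E_{i^*}]=n\,\mathrm E\Big[1-\max_{2\le i\le n}U_i;\,E_1\Big]\le(2P[E_1])^{1/2}\to0.$$

Thus $\hat G_n(y_n)/G_n(y_n;\hat F_{n,i^*})\to1$ in probability. Along any subsequence on which this convergence is almost sure, Lemma 4.3(ii) gives $\tau M_n\to0$, and Lemma 4.2(iii) then gives $hM_n\to0$. So $hM_n\to0$ in probability, which is (4.3).

Now assume (b). Choose $d_n=o(n^{1/2})$ with $nP[|X|>d_n]\to0$, and let $Q_n'$ be $F$ conditioned on $|X|\le d_n$. Fix $\beta\in(0,1]$ and split off the outermost mass $\beta/n$. This gives $Q_n'=(1-\beta/n)Q_n+(\beta/n)H_n$, where for some $q_n$ the distributions $Q_n$ and $H_n$ are supported by $|x|\le q_n$ and $|x|\ge q_n$, respectively.

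Both $(Q_n)$ and $(Q_n')$ are admissible local perturbations. Lemma 4.3(ii) gives $\tau q_n\to0$, and Lemma 4.2(iii), with $q_n$ as the support bound, gives $hq_n\to0$. Hence $\limsup nP[h|X|>\varepsilon]\le\beta$. Since $\beta$ is arbitrary, (4.3) follows.

In either case, choose $\varepsilon_n\to0$ with $nP[h|X|>\varepsilon_n]\to0$. Let $P_n$ be $F$ conditioned on $h|X|\le\varepsilon_n$; this is an admissible local perturbation. Write $\|\cdot\|$ for the norm of $L^2(P_n)$, let $v^2$ be the variance of $x^2$ under $P_n$, and put $a_n=n^{1/2}h^2v$.

Since $X^2$ is not constant, $\|x^2\|^2\to\mathrm E(X^4)\in(1,\infty]$. Therefore

$$v\asymp\|x^2\|,\qquad hv\to0,\qquad A_n\le Ca_n^2+o(1).$$

Suppose that $a_n\ge c$ along a subsequence, to which we restrict attention. On the support of $P_n$,

$$x^2\le\varepsilon_n^2/h^2=o(n^{1/2}v).\tag{4.4}$$

In case (a), condition on the event $hM_n\le\varepsilon_n$, whose probability tends to one. The sample is then drawn from $P_n$, and we let $Q_n$ be its empirical distribution. In case (b), define $Q_n$ by

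$$\mathrm dQ_n/\mathrm dP_n=1+(x^2-\|x\|^2)/(n^{1/2}v).$$

By (4.4), this is an admissible local perturbation. Put $\Delta f=\int f\,\mathrm d(Q_n-P_n)$. For any non-random sequence of functions $f$, we have $\Delta f=O_p(n^{-1/2}\|f\|)$. This follows from Chebyshev's inequality in case (a), and from the Cauchy–Schwarz inequality in case (b).

Let $Z=x-\mu(P_n)$, and let $\tau\sim h$ solve $K'(\tau;P_n)=h$. Then $\int e^{\tau Z}\,\mathrm dP_n=1+O(h^2)$ and $\Delta e^{\tau Z}=O_p(hn^{-1/2})$. Also $\|\psi(\tau Z)-h^2x^2/2\|=o(h^2v)$. Expanding the logarithm,

$$\begin{aligned}K(\tau;Q_n)-K(\tau;P_n)&=\Delta\psi(\tau Z)+O_p(h^3n^{-1/2}+h^2n^{-1})\\&=\tfrac12h^2\Delta x^2+o_p(a_n/n).\end{aligned}$$

Since $\int(Z-h)e^{\tau Z}\,\mathrm dP_n=0$, we also have

$$\begin{aligned}K'(\tau;Q_n)-h&=\frac{\Delta\{(Z-h)e^{\tau Z}\}}{\int e^{\tau Z}\,\mathrm dQ_n}-\Delta Z\\&=\Delta\{(Z-h)(e^{\tau Z}-1)\}+O_p(hn^{-1/2})=O_p(hvn^{-1/2})=o_p(n^{-1/2}).\end{aligned}$$

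By Lemma 4.2(iii), moving $t$ from $\tau$ to the root for $Q_n$ therefore changes $n\{K(t;Q_n)-th\}$ by $o_p(1)$. The values of $z$ for $P_n$ and $Q_n$ are both asymptotic to $y_n$, in probability. Lemma 4.2(i) now gives

$$\log\frac{G_n(y_n;Q_n)}{G_n(y_n;P_n)}=\tfrac12a_n\{n^{1/2}v^{-1}\Delta x^2+o_p(1)\}.$$

In case (a), the expression in braces is asymptotically standard normal, by (4.4) and Lindeberg's theorem. But the left-hand side differs from a non-random sequence by $o_p(1)$. In case (b), the expression in braces tends to one, while the left-hand side tends to zero. Both contradict $a_n\ge c$. Hence $a_n\to0$, and $A_n\to0$. $\square$

The last two lemmas concern $\Gamma_n$.

**Lemma 4.4.** *Assume (2.1) and $A_n\to0$. Let $(Q_n)$ be admissible and supported by $h|x|\le1$, with*

$$y_n\mu(Q_n)\to0,\qquad nh^k\Big(\int x^k\,\mathrm dQ_n-m_k\Big)\to0\quad(k=2,3,4).\tag{4.5}$$

*Then, for each fixed $j$, $P[S_{n,j}>n^{1/2}t]\sim\Gamma_n(t)$ uniformly for $t\le2y_n$.*

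*Proof.* For $t\le0$ the central limit theorem suffices. By (2.2) and (4.5), the central moments $\mu_k$ of $Q_n$ satisfy $nh^k(\mu_k-m_k)\to0$ for $k=2,3$, and $nh^4\mu_4\to0$.

Let $K^*$ be the Legendre transform of $K=K(\cdot\,;Q_n)$. Its first three derivatives at zero are $0$, $1/\mu_2$ and $-\mu_3/\mu_2^3$. Its fourth derivative is $3(K''')^2/(K'')^5-K^{(4)}/(K'')^4$, evaluated at the corresponding root. On $[0,2h]$ this is $O(\mu_4)$, because the tilting densities are bounded, $K''\to1$, and a squared third moment is at most the product of the second and fourth moments. Since $h|m_3|\le1$, it follows that

$$nK^*(n^{-1/2}t)=\frac{t^2}{2m_2}-\frac{m_3t^3}{6m_2^3n^{1/2}}+o(1)\qquad(0\le t\le2y_n).$$

Apply Lemma 4.2 with $t$ in place of $y_n$, noting that $R(z)\sim R(t/m_2^{1/2})$. $\square$

**Lemma 4.5.** *Assume (2.1), and let $\ell=\log\Gamma_n$. For large $n$,*

$$\tfrac12t_+\le-\ell'(t)\le1+\{1+o(1)\}t_+\qquad\text{uniformly for }t\le2y_n.\tag{4.6}$$

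*Moreover, for $u,v\ge0$ and $y\le y_n$:*

*(i) $\Gamma_n(y-u)\le w(u)\Gamma_n(y)$, and hence $w(u+v)\le w(u)w(v)$;*

*(ii) $w(u+v)\le e^{-L^2/2}w(u)w(v)$ if $u,v\ge L$ and $0\le2L\le y_n$;*

*(iii) $w(u)\ge e^{y_nu/4}$ if $u\le y_n$.*

*Proof.* The normal hazard rate $\phi/\bar\Phi$ is convex, with derivative in $(0,1)$ (Sampford 1953), and its derivative at zero is $2/\pi$. Also $m_2\to1$ and $h|m_3|\le\mathrm E[X^2\min(h|X|,1)]\to0$. Hence $\ell''<0$ on $(-\infty,2y_n]$, and $-1-o(1)\le\ell''\le-1/2$ on $[0,2y_n]$. As $0<-\ell'\le1$ on $(-\infty,0]$, (4.6) follows.

Concavity gives (i). Part (ii) follows from

$$\log\frac{w(u+v)}{w(u)w(v)}=\int_0^u\!\!\int_0^v\ell''(y_n-s-t)\,\mathrm ds\,\mathrm dt,$$

and (iii) follows on integrating the lower bound in (4.6). $\square$

## 5. Proofs of theorems

*Proof of Theorem 2.1.* Apply Lemma 4.2(i) to $(\hat F_n)$, which is almost surely admissible. $\square$

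*Proof of Theorem 2.3.* (i) Necessity is Proposition 4.1. Suppose that $A_n\to0$. Then $P[hM_n>1]\le A_n\to0$, and $y_n\overline X\to0$ in probability. For $k\ge2$, the variance of $\sum_i(hX_i)^kI(h|X_i|\le1)$ is at most $A_n$. So (4.5) holds in probability for $\hat F_n$, and Lemma 4.4 applies along almost surely convergent subsequences.

(ii) For later use we allow any local perturbation $(F_n)$, and at first assume only that $A_n\to0$. Write $F_n=(1-p)Q_n+pH_n$, where $Q_n$ and $H_n$ are the conditional distributions on $h|x|\le1$ and $h|x|>1$. Then $np\le CA_n\to0$, and $(Q_n)$ is admissible. The Cauchy–Schwarz inequality gives, for $k\ge2$,

$$nh^k\big|\mathrm E[\{f_n(X)-1\}X^k;\,h|X|\le1]\big|\le CA_n^{1/2},\qquad\mathrm E[|X|;\,h|X|>1]\le(A_n/n)^{1/2},$$

and also $\mu(Q_n)=O(n^{-1/2})$. Hence (4.5) holds.

Let the $V_i$ be independent with distribution $H_n$, and put $\delta=n^{1/2}p\{\mathrm EV_1-\mu(Q_n)\}$. Then $\delta\to0$ and $y_n|\delta|\le CB_n+o(1)$. Conditioning on the number of large summands,

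$$G_n(y;F_n)=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}P[S_{n,j}>n^{1/2}(y+\delta)-V_1-\dots-V_j].\tag{5.1}$$

When $F_n=F$, the first two terms and Lemma 4.4 give

$$G_n(y_n)\ge\{1+o(1)\}\big\{\Gamma_n(y_n+\delta)+n\mathrm E[\Gamma_n(y_n+\delta-n^{-1/2}X);\,hX>1]\big\}.\tag{5.2}$$

Now assume also that $B_n\to0$. By (4.6), $\Gamma_n(t+\delta)\sim\Gamma_n(t)$ uniformly for $t\le y_n$. So the term $j=0$ in (5.1) is asymptotic to $\Gamma_n(y)$ for $y\le y_n$, and (5.2) gives the lower bound $1+J$.

Since $Q_n[0,\infty)\ge c$, we have $P[S_{n,j}>x]\le c^{-j}P[S_{n,0}>x]$ for all $j$ and $x$. Put $u_i=n^{-1/2}(V_i)_+$ and $\tilde J_n=np\,\mathrm Ew(u_1)$. By Lemmas 4.4 and 4.5(i), for every $y\le y_n$ the $j$th term of (5.1), divided by $\Gamma_n(y)$, is at most

$$\theta_{n,j}\frac{(np)^j}{j!}\mathrm Ew(u_1+\dots+u_j)\le\theta_{n,j}\frac{\tilde J_n^{\,j}}{j!}.\tag{5.3}$$

Here $\theta_{n,j}\le C^{j+1}$, and $\theta_{n,j}\to1$ for each fixed $j$. In general $\tilde J_n\le C(J_n+A_n)$, so we have proved that

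$$A_n+B_n+J_n\to0\quad\text{implies}\quad G_n(y;F_n)\sim\Gamma_n(y)\ \text{ uniformly for }y\le y_n.\tag{5.4}$$

For the remaining assertions take $F_n=F$, so that $\tilde J_n=J_n+o(1)$. We may assume that $J<\infty$. Dominated convergence in (5.3) gives the upper bound $e^J$. For fixed $j\ge2$ and $L$, Lemma 4.5 gives

$$(np)^j\mathrm Ew(u_1+\dots+u_j)\le e^{-L^2/2}\tilde J_n^{\,j}+2\tilde J_n^{\,j-1}np\,\mathrm E[w(u_1);\,u_1\le L].$$

Under the additional assumption, this tends to zero as $n\to\infty$ and then $L\to\infty$. Thus $G_n(y_n)/\Gamma_n(y_n)\to1+J$, and part (i) completes the proof. $\square$

*Proof of Theorem 2.2.* Suppose that (iii) holds. Theorem 2.3(i) and (5.4) give (ii), and hence (i). By contiguity, $\hat G_n(y_n)/\Gamma_n(y_n)\to1$ in probability under every local perturbation. Together with (5.4), this gives (iv) with $T_n=\hat G_n(y_n)$.

We next show that each of (i) and (iv) implies

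$$A_n\to0\quad\text{and}\quad G_n(y_n)\sim\Gamma_n(y_n).\tag{5.5}$$

For (i), this is immediate from Theorem 2.3(i). Under (iv), $T_n/G_n(y_n)\to1$ in probability under $F$, and hence under every local perturbation. So $G_n(y_n;F_n)\sim G_n(y_n)$ for every such $(F_n)$, and Proposition 4.1 gives $A_n\to0$. Then $F$ conditioned on $h|X|\le1$ is a local perturbation. It satisfies (4.5), as shown above, so its tail probability is asymptotic to $\Gamma_n(y_n)$. This proves (5.5).

It remains to deduce (iii) from (5.5). Split $B_n=B^++B^-$ according to the sign of $X$. For $F_n=F$, the assumption $\mathrm E(X)=0$ gives $(1-p)y_n\delta=B^+-B^-$. Since $\delta\to0$, (4.6) and (5.2) show that

$$G_n(y_n)/\Gamma_n(y_n)\ge\{1+o(1)\}e^{-2B^+}(1+J_n).\tag{5.6}$$

Let $q=nP[1<hX\le y_n^2]$ and $B'=n\mathrm E[hX;\,1<hX\le y_n^2]$. Then $q\le A_n\to0$, and

$$0\le B^+-B'\le\mathrm E[X^2;\,X>n^{1/2}y_n]\to0.$$

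Suppose that $B'\ge c$ along a subsequence. Lemma 4.5(iii) and Jensen's inequality give $J_n\ge qe^{B'/(4q)}$. Hence $e^{-2B'}J_n\ge qe^{c/(8q)}\to\infty$, contradicting (5.5) and (5.6). So $B^+\to0$, and (5.6) then gives $J_n\to0$.

Finally, suppose that $B^-\ge c$ along a subsequence. Then $\delta\le-c/(2y_n)$ for large $n$, and Lemma 4.5(iii) gives $\Gamma_n(y_n+\delta)\ge e^{c/8}\Gamma_n(y_n)$. This contradicts (5.2) and (5.5). Thus $B^-\to0$, and (iii) holds. $\square$

*Proof of Theorem 2.4.* Put $b_n=n^{1/2}\lambda_n$ and $g_n(t)=\{g(tb_n)-\log n\}/\lambda_n^2$. By (2.3) and regular variation, $g_n(t)\to t^\alpha/2$ for each $t>0$; note that $\log n=o(\lambda_n^2)$ when $\alpha>0$. Potter's bounds (Bingham *et al.* 1987, Theorem 1.5.6) give $g(x')/x'\le2g(x)/x$ for $x'\ge x$ and $x$ large. In particular $g_n(t)\le Ct$ for $t\ge1$.

Define $D(y,u)=\{y^2-(y-u)_+^2\}/2$, which is non-decreasing in each of $y,u\ge0$. Elementary calculus shows that

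$$\max_{s>0}2D(t,s)/s^\alpha=(t/\gamma_\alpha)^{2-\alpha},$$

with the maximum attained at $s=\zeta t$, where $\zeta=2(1-\alpha)/(2-\alpha)$.

(i) By (4.6), and since $w(u)\le2w(y_n)$ for $u\ge y_n$,

$$\log w(u)\le\{1+o(1)\}D(y_n,u)\le2y_nu\qquad\text{uniformly for }u\ge0.$$

We claim that for any fixed $\gamma>0$, whether or not $\gamma<\gamma_\alpha$, there is an $\eta\in(0,1)$ such that $y_n\le\gamma\lambda_n$ implies

$$n\mathrm E[w(n^{-1/2}X);\,1/h<X\le\eta b_n]\to0.\tag{5.7}$$

For $1/h<x\le\eta b_n$ and large $n$ we have $g(x)/x\ge c\eta^{\alpha-1}\lambda_n^2/b_n$, with $c$ independent of $\eta$, whereas $h\le\gamma\lambda_n^2/b_n$. Given $\varepsilon\in(0,1)$, we can therefore choose $\eta$ so that $2hx\le\varepsilon g(x)$ on this range.

The variable $e^{-g(X)}$ is stochastically at least as large as a uniform variable. With $p_+=P[hX>1]$, the left-hand side of (5.7) is thus at most

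$$n\mathrm E[e^{\varepsilon g(X)};\,hX>1]\le n\int_0^{p_+}u^{-\varepsilon}\,\mathrm du=\frac{np_+^{1-\varepsilon}}{1-\varepsilon}.$$

If $\alpha=0$, then $p_+\le n^{-r/2+o(1)}$. If $\alpha>0$, then $p_+\le\exp(-n^c)$. Taking $\varepsilon$ small proves (5.7).

Now let $\gamma<\gamma_\alpha$. We can cover $[\eta,\infty)$ by finitely many intervals $[s,s')$, one of them $[\gamma,\infty)$, each with $D(\gamma,s')<s^\alpha/2$. The set $\{sb_n\le X<s'b_n\}$ contributes to $J_n$ at most

$$\exp[\lambda_n^2\{D(\gamma,s')-s^\alpha/2+o(1)\}]\to0.$$

So $J_n\to0$. The other assertions follow from Theorem 2.2 and (2.2), since $h\le n^{-(1-\alpha)/(2-\alpha)+o(1)}$.

(ii) Almost surely, $n^{-1/2}\lambda_n(\max_{i\le n}X_i-\overline X)\to0$. For $\alpha=0$ this follows from $\mathrm E|X|^r<\infty$, and for $\alpha>0$ from the finiteness of all moments of $X_+$. The one-sided Bernstein inequality, applied to the resample, therefore gives

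$$-\lambda_n^{-2}\log\hat G_n(t\lambda_n)\ge\frac{t^2}{2+(1+t)\varepsilon_n}\qquad(t>0),\tag{5.8}$$

where $\varepsilon_n\to0$ almost surely and does not depend on $t$.

Consider the event that exactly one observation is at least $tb_n$ and the others have positive sum. The central limit theorem gives, uniformly for $t\ge\gamma$,

$$G_n(t\lambda_n)\ge\tfrac13nP[X\ge tb_n]=\tfrac13e^{-\lambda_n^2g_n(t)}.\tag{5.9}$$

Since $g_n(t)\le Ct$, (5.8) and (5.9) prove the assertion on $t\ge T$, for a sufficiently large constant $T$.

For $t\in[\gamma,T]$, put $\Lambda(t)=\{(\zeta t)^\alpha+(1-\zeta)^2t^2\}/2$. This function is continuous, and $\Lambda(t)<t^2/2$ because $t>\gamma_\alpha$. We claim that

$$\limsup\{-\lambda_n^{-2}\log G_n(t\lambda_n)\}\le\Lambda(t).\tag{5.10}$$

For $\alpha=0$ this follows from (5.9). For $\alpha>0$, put $v=(1-\zeta)t$ and use

$$G_n(t\lambda_n)\ge P[X_1\ge\zeta tb_n]\,P[X_2+\dots+X_n>vb_n].$$

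Split the last sum into $k=\lfloor\lambda_n^2/L^2\rfloor$ blocks of nearly equal length, and require each to exceed $vb_n/k$. By the central limit theorem, this has probability $\{\bar\Phi(vL)+o(1)\}^k$. Letting $n\to\infty$ and then $L\to\infty$ proves (5.10).

Finally, cover $[\gamma,T]$ by finitely many subintervals $[t,t']$ with $\Lambda(t')<t^2/2$. On each, monotonicity bounds the ratio by $\hat G_n(t\lambda_n)/G_n(t'\lambda_n)$, which tends to zero almost surely by (5.8) and (5.10). $\square$

## 6. Discussion

The three terms in Theorem 2.2 correspond to three sources of relative error. The term $A_n$ measures the sampling variability of $\log\hat G_n$. The term $B_n$ bounds the shift in the mean due to values too rare to appear in the sample. The term $J_n$ measures the chance that one such value produces the deviation. Log-concavity of $\Gamma_n$ allows the effect of several large values to be bounded in terms of the effect of one, which is why no regularity of $F$ is needed.

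The symmetric two-point distribution is excluded because its sample variance has error of order $n^{-1}$, so the fluctuation used in Proposition 4.1 is absent. We have not proved the equivalence of pointwise and uniform accuracy for general $F$ when $y_n$ is of order $n^{1/2}$ or larger, although Theorem 2.4(ii) settles that range under (F). Studentized statistics and coverage errors are not treated here.
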